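\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi

\def\st{\operatorname{St}}
\def\dec{\operatorname{StDec}}
\def\E{\operatorname{\mathbf{E}}}
\def\Var{\operatorname{Var}}
\def\F{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact Asymptotics for the Kolmogorov Complexity of Steganography on an Incompressible Set of Covertexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let covertexts be uniformly distributed on an incompressible set containing half of the binary words of length $n$, and let one word be transmitted. B.~Ryabko and D.~Ryabko showed that a perfectly secure stegosystem which draws one such covertext and hides $\delta n$ bits on average has exponential Kolmogorov complexity. We determine the least complexity up to $o(2^n)$ for every speed $0<\delta<1$, every allowance of $2^{\rho n+o(n)}$ draws with $0\le\rho<1$, and every fixed tolerance in total variation distance. We also determine it in the critical range, where $t=\lfloor\delta n\rfloor$ bits are hidden with $\lambda2^t$ draws, on average or in the worst case, and the distance and the decoding error tend to zero. The lower bounds allow a shared random key of any length. The matching constructions use no key and make no decoding errors.
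\end{abstract}

\section{Introduction}

In steganography, Alice sends Bob a word that carries a secret, while an observer, Eve, should take this word for the ordinary output of a source of covertexts. In the model of Cachin \cite{ca}, a stegosystem is perfectly secure if the transmitted word has exactly the distribution of a covertext. We ask how much the stegosystem has to know about the source to achieve this.

Consider an example. Let the source be uniform on
$$X=\{000,\ 011,\ 101,\ 111\}.$$
If the stegosystem contains the list $X$, then Alice can hide two bits by choosing a word from it. If it contains only a part of the list, she can substitute one listed word for another whenever the source produces a listed word. The system may also contain only relations between words, such as the pairing
$$(000,101),\quad(011,111),\quad(001,010),\quad(100,110),$$
in which every pair lies either inside $X$ or outside it. Alice draws a covertext, say $011$, and sends the first or the second word of its pair according to her secret bit. This is the exchange of equiprobable words used in \cite{rr,rr11}. The pairing does not identify any element of $X$, but it turns one known element into two.

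For memoryless and Markov sources such relations have short descriptions \cite{rr,rr11}. B.~Ryabko and D.~Ryabko \cite{src} showed that this is not so in general. They took the uniform distribution on a set $X$ of $2^{n-1}$ words of length $n$ with nearly maximal Kolmogorov complexity. They proved that a perfectly secure system which draws one covertext and has speed $\delta$, that is, hides $\delta n$ bits on average, cannot have complexity $2^{o(n)}$ (see also \cite[Theorem~2]{rr11}). The bound reached in the proof in \cite{src} is asymptotically
\begin{equation}\label{old}
\tfrac12\Bigl(1-h\bigl(\tfrac{1-\delta}2\bigr)\Bigr)2^n,
\end{equation}
where $h$ is the binary entropy. They also remarked that a key can be allowed if its complexity is added to that of the system, and stated without proof that simple systems need $2^{\Omega(n)}$ draws.

The number of draws has been studied for black-box systems, which contain no information about the source beyond its entropy. Rejection sampling \cite{hla,dirr} hides $t$ bits in a covertext with about $2^t$ draws on average. Dedi\'c, Itkis, Reyzin and Russell \cite{dirr} proved that about $2^t/(2e)$ draws are necessary, and Hopper \cite{hop} obtained a bound without the factor $2e$ for a restricted class of systems. The results of \cite{dirr} cover several transmitted words and computationally bounded observers, which we do not treat. A different quantity, the complexity of the transmitted text, is considered in \cite{sh}.

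In this work we find, for the sources of \cite{src}, the exact trade-off between what the system knows and how much it draws. For one draw and perfect security the least complexity is asymptotically
\begin{equation}\label{new}
\Bigl(1-\bigl(1-\tfrac\delta2\bigr)h\bigl(\tfrac1{2-\delta}\bigr)\Bigr)2^n,\qquad 0<\delta<1.
\end{equation}
For small $\delta$ the coefficient is about $\delta/2$, whereas that in (\ref{old}) is of order $\delta^2$. Formula (\ref{new}) is one case of Theorem~\ref{th1}, which gives the coefficient when $2^{\rho n+o(n)}$ draws are allowed ($\rho<1$) and the output may be at distance $\epsilon$ from the source. In particular, for $\rho<\delta$, complexity $o(2^n)$ is possible if and only if $\epsilon\ge(\delta-\rho)/(2-2\rho)$. A random key does not change the answer, however long it is.

Theorem~\ref{th2} resolves the critical range, in which a message of fixed length $t=\lfloor\delta n\rfloor$ is sent with $\lambda2^t$ draws, with vanishing distance and decoding error. If the number of draws is bounded on average, the coefficient is $1-\frac{1+\lambda}2h(\frac1{1+\lambda})$ for $\lambda<1$, and zero for $\lambda\ge1$. If it is bounded in the worst case, the coefficient is the value $C(\lambda)$ of an explicit variational problem. It is positive for every $\lambda$, and $C(\lambda)\sim e^{-\lambda}/2$ as $\lambda\to\infty$.

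Informally, in these settings nothing does better than the two devices of the example combined with rejection sampling. Lists are enough when the length of the message or the number of draws may fluctuate. When both are fixed, our optimal systems also use blocks of words which lie inside or outside $X$ together.

\section{Preliminaries}

Let $A=\{0,1\}$ and $N=2^n$. Logarithms are binary, and the index $n$ is usually omitted. We write $K$ for prefix Kolmogorov complexity and use two standard facts \cite{lv}. First, $K(a)\le K(b)+K(a|b)+O(1)$. Second, if a distribution $\nu$ on a finite set, with rational values, is computed from $b$ by a fixed algorithm, then $K(a|b)\le-\log\nu(a)+O(1)$. Thus a set of at most $\eta N$ words of $A^n$, where $\eta\le1/2$, can be described with $h(\eta)N+O(n)$ bits, and a multiset of $k\le N$ words with $\log\binom{N+k}k+O(n)$ bits.

\begin{definition}[source of covertexts]
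We fix any sequence of sets $X=X_n\subset A^n$ with $|X|=N/2$ and $K(X)\ge N-o(N)$. The covertexts $x_1,x_2,\dots$ are independent and have the uniform distribution $P$ on $X$.
\end{definition}

By counting, all but a vanishing fraction of the sets of size $N/2$ have complexity $N-O(n)$.

\begin{definition}[stegosystem]
The secret text $y^*=y_1y_2\dots$ consists of independent fair bits. Alice and Bob share a random key $\kappa$, and Alice has private randomness. These three objects and the covertexts are mutually independent. Using the key, her randomness and a bounded number of secret bits, Alice draws $x_1,x_2,\dots$ one at a time, stops after a bounded number $T\ge0$ of draws, and sends a word $W\in A^n$. Bob computes a binary string $\dec_\kappa(W)$.

The key and the private randomness take finitely many values, with rational probabilities. The stegosystem $\st$ is the finite table that specifies their distributions and the rules of Alice and Bob. It is called \emph{plain} if it has no key and $\dec(W)$ is a prefix of $y^*$ with probability one.
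\end{definition}

The complexity $K(\st)$ accounts for the distribution of the key, but not for its value. The system may depend on $X$ in any way.

\begin{definition}[speed and security]
Let $\tau$ be the length of the longest common prefix of $\dec_\kappa(W)$ and $y^*$. The speed of $\st$ is $v(\st)=\E\tau/n$. Its distance from the source is
$$\Delta(\st)=\max_{U\subset A^n}|\Pr(W\in U)-P(U)|.$$
The system is perfectly secure if $\Delta(\st)=0$.
\end{definition}

The computable systems of \cite{src} are plain systems with one draw and no private randomness.

If $W=w$ and $\tau\ge\ell$, then $y_1\dots y_\ell$ is the beginning of $\dec_\kappa(w)$. Hence every system satisfies
\begin{equation}\label{basic}
\Pr(W=w,\ \tau\ge\ell\mid x_1,x_2,\dots)\le2^{-\ell}\qquad(w\in A^n).
\end{equation}

\section{Main results}

For $0\le z\le1$ and $\epsilon\ge0$ put
$$
R(z,\epsilon)=1-\frac z2\,h\Bigl(\frac\epsilon z\Bigr)-\Bigl(1-\frac z2\Bigr)h\Bigl(\frac{1-\epsilon}{2-z}\Bigr)\quad\text{if }z>2\epsilon,
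$$
and $R(z,\epsilon)=0$ otherwise. This function is continuous, and it is positive when $z>2\epsilon$.

\begin{theorem}\label{th1}
Fix $0<\delta<1$, $0\le\rho<1$ and $\epsilon\ge0$. Let $M=M_n$ be positive integers with $\log M=\rho n+o(n)$, and let $z=\max\{0,(\delta-\rho)/(1-\rho)\}$. For the source of Definition~1 the following holds.
\begin{enumerate}
\item[(a)] Every sequence of stegosystems with $T\le M$, $v(\st_n)\ge\delta-o(1)$ and $\Delta(\st_n)\le\epsilon+o(1)$ satisfies
$$K(\st_n)\ge(R(z,\epsilon)-o(1))2^n.$$
\item[(b)] For all large $n$ there are plain stegosystems with $T\le M$, $v(\st_n)\ge\delta$, $\Delta(\st_n)\le\epsilon$ and $K(\st_n)\le(R(z,\epsilon)+o(1))2^n$.
\end{enumerate}
\end{theorem}

As in \cite{src}, the lower bounds are proved by using the stegosystem to describe $X$. Our descriptions begin with a small sample from $X$, in the spirit of the fingerprints of Kleitman and Winston \cite{kw}. The first lemma says what can be computed from this sample. It rests on Hoeffding's theory of $U$-statistics \cite{h48}. Its second part, needed only for Theorem~\ref{th2}, uses a fourth-moment argument familiar from the analysis of Boolean functions \cite{od}.

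For a function $f$ of $x_1,\dots,x_M$ and for $x\in X$, write
$$\bar f(x)=\frac1M\sum_{i=1}^M\E(f\mid x_i=x).$$
Given a multiset $S$ of $k\ge M$ words, let $\hat f$ be the average of $f$ over all ordered selections of $M$ members of $S$ without replacement.

\begin{lemma}\label{est}
Let the functions $F_w:(A^n)^M\to[0,2^{-\ell}]$, $w\in A^n$, satisfy $\sum_w\E F_w\le1$. For every $k\ge M$ there is a multiset $S$ of $k$ words for which
$$\sum_w|\hat F_w-\E F_w|\le\bigl(\Gamma\,NM2^{-\ell}/k\bigr)^{1/2}$$
with $\Gamma=1$. If $\bar F_w(x)\le\theta2^{-\ell}$ for all $w$ and all $x\in X$, where $\theta\le1$, then one can take $\Gamma=(4\theta)^{1/3}+M/k$.
\end{lemma}

\begin{proof}
Symmetrizing $F_w$ changes none of $\E F_w$, $\bar F_w$, $\hat F_w$, so assume it symmetric. Let $S$ consist of $k$ independent draws from $P$. Put $f=2^\ell F_w$ and $u=\E f$. Let $\sigma_j^2$ be the total variance of the terms of order $j$ in the orthogonal (Hoeffding) decomposition of $f$. Then $\sum_{j\ge1}\sigma_j^2=\Var f\le u$, and the variance formula of \cite{h48} reads
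$$\Var\hat f=\sum_{j=1}^M\frac{\binom Mj}{\binom kj}\sigma_j^2\le\sum_{j=1}^M\Bigl(\frac Mk\Bigr)^j\sigma_j^2.$$
In particular $\Var\hat f\le uM/k$.

Under the additional assumption, $u\le\theta$ and $|\bar f-u|\le\theta$. The part of $f$ of order one is $L=\sum_i(\bar f(x_i)-u)$. It is a sum of independent centered terms, so
$$\E L^4\le\theta^2\sigma_1^2+3\sigma_1^4\le4\theta\sigma_1^2.$$
By H\"older's inequality, $\sigma_1^2=\E(fL)\le u^{3/4}(4\theta\sigma_1^2)^{1/4}$, that is, $\sigma_1^2\le(4\theta)^{1/3}u$.

In both cases $\Var\hat F_w\le\Gamma(M/k)2^{-\ell}\E F_w$. Since $\hat F_w$ has mean $\E F_w$, the Cauchy--Schwarz inequality gives the claimed bound on average over $S$.
\end{proof}

For the upper bounds we design one system for a large family of sets and then rename the words. For a permutation $\sigma$ of $A^n$, let $\sigma\st$ be the renamed system. It behaves on the source uniform on $\sigma X'$ exactly as $\st$ does on the source uniform on $X'$. The next lemma is a form of Ahlswede's covering lemma \cite{ah}.

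\begin{lemma}\label{cover}
Let $\F$ be a nonempty family of subsets of $A^n$ of size $N/2$, and let $\st$ be a stegosystem with $K(\st,\F)=O(n)$. There is a permutation $\sigma$ such that $X\in\sigma\F$ and $K(\sigma\st)\le N-\log|\F|+O(n)$.
\end{lemma}

\begin{proof}
Take $\lceil N2^N/|\F|\rceil$ independent uniform permutations. A given set of size $N/2$ lies in none of the families $\sigma\F$ with probability at most $e^{-N}$. Hence some list of this length covers all such sets. The first such list is computable from $\F$, and it suffices to give the position of $\sigma$ in it.
\end{proof}

We shall also use an exact form of rejection sampling, which we call \emph{searching a cell}. A cell is a set of words known to contain exactly $b\ge2$ elements of $X$, one of which, the anchor, is known. Alice draws until she finds a word of the cell other than the anchor, making at most $m$ draws, where
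\begin{equation}\label{search}
m(b-1)\ge n|X|.
\end{equation}
She fails with probability $p=(1-(b-1)/|X|)^m\le e^{-n}\le1/b$. If she succeeds, she sends the word found with probability $(1-1/b)/(1-p)$. In all other cases she sends the anchor. The result is exactly uniform on the $b$ elements of $X$ in the cell, and the expected number of draws is at most $|X|/(b-1)$.

\begin{proof}[Proof of Theorem~\ref{th1}]
To reach speed $\delta$, a system has to send substantially more than $\log M$ bits with probability at least about $z$. We show that the distribution of the words sent on these occasions can be approximated from the system and $o(N)$ further bits. This distribution predicts membership in $X$, and so it compresses $X$. The construction stores a list which gives the same prediction.

(a) We may assume $z>2\epsilon$. Let $\ell=\lceil\log M+\sqrt n\rceil$, which is less than $n$ for large $n$. By (\ref{basic}), $\Pr(\tau\ge j)\le2^{n-j}$, so that $\E\tau\le\ell+(n-\ell)\Pr(\tau\ge\ell)+1$. Therefore
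$$\Pr(\tau\ge\ell)\ge z-o(1).$$
Apply Lemma~\ref{est} to $F_w=\Pr(W=w,\tau\ge\ell\mid x_1,\dots,x_M)$ with $k=\lceil N/n^2\rceil$. We obtain
$$\sum_w|\hat F_w-\E F_w|\le n2^{-\sqrt n/2}=o(1).$$
Define $a(w)=\min\{1,|X|\hat F_w\}$. This function is computed from $\st$, $M$, $\ell$ and $S$, so $K(a|\st)=o(N)$. Since $\E F_w\le\Pr(W=w)$, we have $\sum_w\max\{0,\E F_w-P(w)\}\le\Delta(\st)$. Consequently,
\begin{equation}\label{weights}
\sum_{w\in X}a(w)\ge(z-\epsilon-o(1))\frac N2,\qquad
\sum_{w\notin X}a(w)\le(\epsilon+o(1))\frac N2.
\end{equation}

Fix rationals $0<\beta<\alpha<1$. Let $\nu$ be the distribution of a random set which includes each $w$ independently with probability $a(w)\alpha+(1-a(w))\beta$. By concavity of the logarithm,
\begin{align*}
-\log\nu(X)\le{}&\sum_{w\in X}\Bigl(a(w)\log\frac1\alpha+(1-a(w))\log\frac1\beta\Bigr)\\
&+\sum_{w\notin X}\Bigl(a(w)\log\frac1{1-\alpha}+(1-a(w))\log\frac1{1-\beta}\Bigr).
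\end{align*}
Using (\ref{weights}) and $\beta<\alpha$, we see that $K(X|\st)$ is at most $o(N)$ plus
$$\frac N2\Bigl((z-\epsilon)\log\frac1\alpha+(1-z+\epsilon)\log\frac1\beta+\epsilon\log\frac1{1-\alpha}+(1-\epsilon)\log\frac1{1-\beta}\Bigr).$$
Let $\alpha$ approach $1-\epsilon/z>1/2$ and let $\beta$ approach $(1-z+\epsilon)/(2-z)<1/2$. The coefficient of $N$ approaches $1-R(z,\epsilon)$. Since $K(X)\ge N-o(N)$, part (a) follows.

(b) Fix $z'\in(z,1)$ and $0\le\epsilon'\le\min\{\epsilon,z'/2\}$, both multiples of $2^{-s}$ for some fixed $s$. Let $Z$ consist of the first $z'N/2$ words, divided into blocks of $2^{n-1-s}$ words. Bob decodes a word of $Z$ as its position in its block, written with $n-1-s$ bits. We design the system for sets $X$ with $|X\cap Z|=(z'-\epsilon')N/2$.

Alice draws $x_1$. She sends a long message if $x_1\in Z$, and also, with probability $\epsilon'/(1-z'+\epsilon')$, if $x_1\notin Z$. Thus a long message has probability $z'$. To send it, she picks a block uniformly and sends its word with position $y_1\dots y_{n-1-s}$.

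Otherwise she sends a short message. If $\rho=0$, she sends $x_1$, which Bob decodes as the empty string. If $\rho>0$, put $t=\lfloor\log M-2\log n\rfloor$ and divide $A^n\setminus Z$ into $2^t$ equal cells, labeled by the strings of length $t$. In this case we require in addition that $X$ contain exactly $b=(1-z'+\epsilon')2^{n-1-t}$ words of each cell, including its first word, the anchor. Alice searches the cell $y_1\dots y_t$, and Bob reads off the label. Condition (\ref{search}) holds with $m=M-1$ for large $n$.

For either value of $\rho$, a short message produces a uniform element of $X\setminus Z$. So every word of $Z$ is sent with probability $2/N$, and every word of $X\setminus Z$ with probability at most $2/N$. Hence $\Delta=2|Z\setminus X|/N=\epsilon'$. The speed is at least $z'+(1-z')\rho-o(1)$, which exceeds $\delta$ for large $n$.

Let $\F$ be the family of all sets of size $N/2$ that meet our requirements. The size of a cell tends to infinity, so Stirling's formula gives
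$$\frac{\log|\F|}N\to\frac{z'}2h\Bigl(\frac{\epsilon'}{z'}\Bigr)+\Bigl(1-\frac{z'}2\Bigr)h\Bigl(\frac{1-\epsilon'}{2-z'}\Bigr)=1-R(z',\epsilon').$$
The system and $\F$ are specified by $O(n)$ bits. Apply Lemma~\ref{cover}, and then let $z'\to z$ and $\epsilon'\to\min\{\epsilon,z/2\}$ sufficiently slowly with $n$.
\end{proof}

When $M=1$ and $\epsilon=0$, Alice can use the block that contains $x_1$, and then she needs no private randomness. So (\ref{new}) is the exact answer in the original model of \cite{src} as well.

We turn to messages of fixed length. A sequence $\pi=(\pi_1,\pi_2,\dots)$ of nonnegative numbers is called \emph{$\lambda$-admissible} if
\begin{equation}\label{adm}
\sum_{d\in D}\pi_d\le1-\exp\Bigl(-\lambda\sum_{d\in D}d\pi_d\Bigr)
\end{equation}
for every finite set $D$ of positive integers. This implies $\sum_d\pi_d\le1$. In the construction, $\pi_d$ will be the fraction of $X$ that lies in blocks of size $d$, and the rest of $X$ will be listed. For $0<q<1$ put
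$$\psi_d(q)=\frac1d\log\frac1{1-q^d},\qquad
\Phi(\pi,q)=\frac12\Bigl(\log\frac1q+\sum_d\pi_d\psi_d(q)\Bigr),$$
and define
$$H(\pi)=\inf_{0<q<1}\Phi(\pi,q),\qquad
C(\lambda)=1-\sup\{H(\pi):\pi\text{ is $\lambda$-admissible}\}.$$

\begin{theorem}\label{th2}
Fix $0<\delta<1$ and $\lambda>0$, and let $t=\lfloor\delta n\rfloor$. For the source of Definition~1, consider a sequence of stegosystems with $\Delta(\st_n)\to0$ and $\Pr(\tau\ge t)\to1$.
\begin{enumerate}
\item[(a)] If $\E T\le\lambda2^t$, then $K(\st_n)\ge\bigl(R(\max\{0,1-\lambda\},0)-o(1)\bigr)2^n$.
\item[(b)] If $T\le\lambda2^t$ always, then $K(\st_n)\ge(C(\lambda)-o(1))2^n$.
\end{enumerate}
Under the respective restriction on $T$, each bound is attained up to $o(2^n)$ by plain, perfectly secure systems for which $\dec(W)=y_1\dots y_t$ with probability one.
\end{theorem}

In this range a small sample no longer determines the distribution of the output, because a single covertext can reveal other elements of $X$. The next lemma shows that this is the only new effect. With probability close to one, the word sent is either listed or revealed by a single one of the covertexts drawn.

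\begin{lemma}\label{struct}
Let $t$ and $\st_n$ be as in Theorem~\ref{th2}, with $\E T\le\lambda2^t$. There are directed graphs $G$ on $A^n$, with loops allowed, and sets $Z\subset X$ such that:
\begin{enumerate}
\item[(i)] $K(G,Z\mid\st)=o(N)$;
\item[(ii)] no edge of $G$ goes from $X$ to $A^n\setminus X$;
\item[(iii)] with probability $1-o(1)$, either $W\in Z$ or there is an edge from one of $x_1,\dots,x_T$ to $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a rational $0<\eta<1/4$. We construct $G$ and $Z$ satisfying (ii), with complexity $O(\eta\log(1/\eta))N+o(N)$ in (i) and with exceptional probability $O(\eta)+o(1)$ in (iii). Letting $\eta\to0$ sufficiently slowly then proves the lemma. Put
$$M=\lceil2^t/\eta\rceil,\qquad\theta=\eta^{18}/12,\qquad\mathcal A=\{\tau\ge t,\ T\le M\}.$$
By Markov's inequality, $\Pr(\mathcal A)\ge1-\lambda\eta-o(1)$. Let
$$f_w=2^t\Pr(W=w,\ \mathcal A\mid x_1,\dots,x_M).$$
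The table $\st$ defines this function on all of $(A^n)^M$, and $0\le f_w\le1$ by (\ref{basic}).

\emph{The graph.} Draw $r=\lceil n/\theta^2\rceil$ independent $M$-tuples of covertexts. For $x\in A^n$, let $g_w(x)$ be the average, over these tuples and over $i\le M$, of the value of $f_w$ on the tuple with its $i$-th entry replaced by $x$. For $x\in X$, Hoeffding's inequality \cite{h63} bounds the probability of $|g_w(x)-\bar f_w(x)|>\theta$ by $2e^{-2n}$. As $2N^2e^{-2n}<1$ for large $n$, we can fix the tuples so that
\begin{equation}\label{close}
|g_w(x)-\bar f_w(x)|\le\theta\qquad(w\in A^n,\ x\in X).
\end{equation}
Writing them down takes $rMn=o(N)$ bits.

Call $w$ exceptional if $\E f_w>\theta$, or if $w\notin X$ and $g_w(x)\ge2\theta$ for some $x\in X$. There are at most $2^t/\theta$ words of the first kind. For a word of the second kind, $\bar f_w(x)\ge\theta$. The $M$ events ``$x_i=x$, and $x_j\ne x$ for all other $j\le M$'' are disjoint. Hence for large $n$
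$$\E f_w\ge\frac M{|X|}\Bigl(\bar f_w(x)-\frac M{|X|}\Bigr)\ge\frac{\theta M}N,$$
and so $\Pr(W=w)\ge\theta/N$. Since $\Pr(W\notin X)\le\Delta(\st)=o(1)$, there are $o(N)$ such words. Thus the set $Y$ of exceptional words has size $o(N)$ and can be described with $o(N)$ bits. Also, $\Pr(W\in Y)\le P(Y)+\Delta(\st)=o(1)$.

Let $G$ have an edge $x\to w$ when $w\notin Y$ and $g_w(x)\ge2\theta$. Then (ii) holds.

\emph{The list.} Let $F_w=0$ for $w\in Y$. For $w\notin Y$, let $F_w$ be the probability, given $x_1,\dots,x_M$, that $W=w$, that $\mathcal A$ holds, and that none of $x_1,\dots,x_T$ has an edge to $w$. We claim that
$$\bar F_w(x)\le3\theta2^{-t}\qquad(w\notin Y,\ x\in X).$$
If $x\to w$ is not an edge, this follows from $F_w\le2^{-t}f_w$ and (\ref{close}). If it is an edge and $x_i=x$, then the event defining $F_w$ implies $\{W=w\}\cap\mathcal A\cap\{T<i\}$. The latter event is independent of $x_i$ and has probability at most $2^{-t}\E f_w\le\theta2^{-t}$. This proves the claim.

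Apply the second part of Lemma~\ref{est} with $\ell=t$, $k=\lceil\eta N\rceil$ and $3\theta$ in place of $\theta$. Here $\Gamma=\eta^6+o(1)$ and $NM2^{-t}/k=\eta^{-2}+o(1)$, so
$$\sum_w|\hat F_w-\E F_w|\le\eta^2+o(1).$$
Let $Z'=\{w:\hat F_w\ge\eta/N\}$ and $Z=Z'\cap X$. Since $\sum_{w\notin X}\E F_w=o(1)$, we have $|Z'\setminus X|\le(\eta+o(1))N$. Given $\st$ and the numerical parameters, the pair $(G,Z)$ is determined by the $r$ tuples, the set $Y$, the multiset $S$ and the set $Z'\setminus X$. This gives the required bound in (i).

Finally, $\sum_{w\notin Z'}\E F_w\le\eta+\eta^2+o(1)$. If the event in (iii) fails, then either $\mathcal A$ fails, or $W\in Y$, or $W\notin X$, or the event defining $F_w$ occurs for some $w\notin Z'\cup Y$. The total probability is $O(\eta)+o(1)$.
\end{proof}

For $w\in X\setminus Z$, let $d(w)$ be the number of words of $X$ from which $w$ can be reached by a directed path in $G$, counting $w$ itself. The following lemma shows that an arbitrary graph compresses $X$ at least as well as blocks of the corresponding sizes do.

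\begin{lemma}\label{code}
If $Z\subset X$ and no edge of $G$ leaves $X$, then for every rational $q\in(0,1)$
$$K(X\mid G,Z,q)\le\frac N2\log\frac1q+\sum_{w\in X\setminus Z}\psi_{d(w)}(q)+O(1).$$
\end{lemma}

\begin{proof}
Order the strongly connected components of $G$ so that all edges between different components go forward. Build a random set by treating the components in this order. A component $U$ is \emph{forced} if it meets $Z$ or receives an edge from a component already included. A forced component is always included, and any other is included with probability $1-q^{|U|}$.

The set $X$ is a union of components. Consider the run that produces it. No component outside $X$ is forced, so together these components contribute the factor $q^{N/2}$ to the probability of the run. A forced component contributes $1$. An unforced component $U\subset X$ misses $Z$ and receives no edge from $X\setminus U$. Paths that start in $X$ stay in $X$, so $d(w)=|U|$ for all $w\in U$, and
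$$-\log(1-q^{|U|})=\sum_{w\in U}\psi_{d(w)}(q).$$
All the $\psi_d(q)$ are positive, so the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We attach to the systems the limiting distribution $\pi$ of the numbers $d(w)$. The complexity is bounded below in terms of $\pi$, and the number of draws restricts $\pi$. We then construct matching systems.

\emph{Lower bounds.} Take $G$ and $Z$ from Lemma~\ref{struct}, and put
$$X^{(d)}=\{w\in X\setminus Z:d(w)=d\}.$$
Pass to a subsequence along which $K(\st_n)/N$ tends to its lower limit and $P(X^{(d)})\to\pi_d$ for every $d$. For fixed $q$ we have $\psi_d(q)\to0$ as $d\to\infty$, and therefore $\sum_dP(X^{(d)})\psi_d(q)\to\sum_d\pi_d\psi_d(q)$. Lemmas~\ref{struct} and~\ref{code} give $K(X|\st)\le N\Phi(\pi,q)+o(N)$ for every rational $q$. As $\Phi$ is continuous in $q$,
\begin{equation}\label{lower}
\liminf K(\st_n)/N\ge1-H(\pi).
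\end{equation}

Let $\mathcal E_d$ be the event that $\tau\ge t$, $W\in X^{(d)}$, and one of $x_1,\dots,x_T$ has an edge to $W$. These events are disjoint. By the hypotheses and by (iii), $\Pr(\mathcal E_d)\to\pi_d$.

Condition on $\omega=(\kappa,y_1\dots y_t)$. Consider the words $w\in X^{(d)}$ for which $\dec_\kappa(w)$ begins with $y_1\dots y_t$. Let $a_d=a_d(\omega)$ be their total $P$-probability, and let $V_d=V_d(\omega)$ be the set of words of $X$ that have an edge to one of them. Then
\begin{equation}\label{vd}
P(V_d)\le da_d,\qquad\E a_d\le2^{-t}P(X^{(d)}),
\end{equation}
and $\mathcal E_d$ implies that one of $x_1,\dots,x_T$ lies in $V_d$.

In case (a) we may assume $\lambda<1$. Put $p_d=\Pr(\mathcal E_d|\omega)$. Given $\omega$, the event $T\ge i$ is independent of $x_i$, so
$$p_d\le\sum_i\Pr(T\ge i,\ x_i\in V_d\mid\omega)\le da_d\E(T|\omega).$$
Since $\sum_dp_d\le1$, for each fixed $j$ we get
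$$\Bigl(\sum_{d\le j}\frac{p_d}d\Bigr)^2\le\sum_{d\le j}\frac{p_d}{d^2}\le\E(T|\omega)\sum_{d\le j}\frac{a_d}d.$$
Take square roots, average over $\omega$, and use the Cauchy--Schwarz inequality and (\ref{vd}). In the limit, the number $s=\sum_{d\le j}\pi_d/d$ satisfies $s\le\sqrt{\lambda s}$. Hence $\sum_d\pi_d/d\le\lambda$. Since $\psi_d\le\psi_1/d$,
$$H(\pi)\le\inf_q\frac12\Bigl(\log\frac1q+\lambda\log\frac1{1-q}\Bigr)=\frac{1+\lambda}2h\Bigl(\frac1{1+\lambda}\Bigr)=1-R(1-\lambda,0).$$
Together with (\ref{lower}) this proves (a).

In case (b), let $M=\lfloor\lambda2^t\rfloor$. The function $1-(1-u)^M$ is increasing and concave on $[0,1]$. So (\ref{vd}) gives, for every finite $D$ and all large $n$,
$$\sum_{d\in D}\Pr(\mathcal E_d)\le\E\Bigl(1-\Bigl(1-P\Bigl(\bigcup_{d\in D}V_d\Bigr)\Bigr)^M\Bigr)\le1-\Bigl(1-2^{-t}\sum_{d\in D}dP(X^{(d)})\Bigr)^M.$$
In the limit this is (\ref{adm}). Thus $\pi$ is $\lambda$-admissible, and (\ref{lower}) proves (b).

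\emph{Construction for (a).} In both constructions, words are labeled by messages $y\in\{0,1\}^t$, and Bob outputs the label. Every set $X\in\F$ will consist of exactly $b=2^{n-1-t}$ words with each label, and Alice will send a uniform one among those labeled $y_1\dots y_t$. This ensures perfect security and correct decoding.

Fix a dyadic rational $z'\in(0,1)$ with $1-z'<\lambda$. Give $b$ listed words to each of $z'2^t$ messages. Give a cell of $c=\lfloor b(2-z')/(1-z')\rfloor$ words, with an anchor, to each of the other messages. This uses at most $N$ words. Let $\F$ consist of the sets made of all the listed words and of $b$ words from each cell, including the anchor.

For a message of the first kind Alice sends a uniformly chosen listed word with that label. For a message of the second kind she searches its cell, with $m=\lceil n|X|/(b-1)\rceil$. Then $\E T\le(1-z')|X|/(b-1)\le\lambda2^t$ for large $n$, and
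$$\log|\F|=(1-z')2^t\log\binom{c-1}{b-1}=(1-R(z',0)+o(1))N.$$
Apply Lemma~\ref{cover} and let $z'$ decrease slowly to $\max\{0,1-\lambda\}$.

\emph{Construction for (b).} Nonzero admissible sequences exist: take $\pi_d=1/2$ for $d=\lceil2/\lambda\rceil$ and zero elsewhere. Since $H\ge0=H(0)$, it suffices to approach $1-H(\pi)$ for a given nonzero admissible $\pi$.

Fix a large $j$, and let $\pi'_d=(1-1/j)\pi_d$ for $d\le j$ and $\pi'_d=0$ for $d>j$. By strict concavity of $1-e^{-u}$, the sequence $\pi'$ satisfies (\ref{adm}) strictly for every nonempty subset $D$ of its support. The function $\Phi(\pi',\cdot)$ tends to infinity at $0$ and at $1$. So it has a minimum point $q$, and differentiation gives
\begin{equation}\label{stat}
\sum_d\pi'_d\frac{q^d}{1-q^d}=1.
\end{equation}
The functions $\Phi(\pi',\cdot)$ increase with $j$ and are at most $1$ at $1/2$. Hence their minimum points stay in a compact subinterval of $(0,1)$, on which they converge uniformly to $\Phi(\pi,\cdot)$. It follows that $H(\pi')\to H(\pi)$ as $j\to\infty$.

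For each $d$ in the support of $\pi'$ put
$$b_d=\lfloor\pi'_db\rfloor,\qquad c_d=b_d+\Bigl\lfloor\pi'_db\frac{q^d}{1-q^d}\Bigr\rfloor.$$
Divide the messages into $\lfloor2^t/d\rfloor$ groups of size $d$, called $d$-groups, leaving out fewer than $d$ messages. Give each $d$-group $c_d$ blocks of $d$ words, and label the words of each block by the $d$ messages of the group, one word for each. Finally, give each message $y$ a list of $b_0(y)=b-\sum b_d$ words labeled $y$, the sum being over those $d$ for which $y$ belongs to a $d$-group. By (\ref{stat}), the number of words needed is
$$2^tb+\sum_d\lfloor2^t/d\rfloor\,d\,(c_d-b_d)\le2\cdot2^tb=N,$$
so all blocks and lists can be taken disjoint.

Let $\F$ consist of the sets made of all the lists and of exactly $b_d$ blocks of each $d$-group, for every $d$. Stirling's formula and (\ref{stat}) give
\begin{align*}
\frac{\log|\F|}N=\frac1N\sum_d\Bigl\lfloor\frac{2^t}d\Bigr\rfloor\log\binom{c_d}{b_d}
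&\to\frac12\sum_d\frac{\pi'_d}d\,\frac{h(q^d)}{1-q^d}\\
&=\frac12\sum_d\pi'_d\Bigl(\psi_d(q)+\frac{q^d}{1-q^d}\log\frac1q\Bigr)=H(\pi').
\end{align*}

It remains to describe the encoder for $X\in\F$. To send $y$, Alice draws $M=\lfloor\lambda2^t\rfloor$ covertexts. The \emph{types} of $y$ are $0$ and those $d$ for which $y$ belongs to a $d$-group. Type $d>0$ is \emph{available} if some covertext falls in a block of the $d$-group of $y$. Type $0$ is always available. For a nonempty set $D$ of positive types, at least one of them is available with probability
$$1-\Bigl(1-\sum_{d\in D}\frac{db_d}{|X|}\Bigr)^M\to1-\exp\Bigl(-\lambda\sum_{d\in D}d\pi'_d\Bigr).$$
For large $n$ this probability exceeds $\sum_{d\in D}b_d/b$. These are Hall's conditions for the transportation problem from sets of available types to types. The conditions for sets $D$ containing $0$ are trivial. By the max-flow min-cut theorem, there is a randomized rule with rational probabilities which, given the set of available types, selects one of them, in such a way that overall type $d>0$ has probability $b_d/b$ and type $0$ has probability $b_0(y)/b$. The distribution of the set of available types is the same for all $X\in\F$, so the rule is computable from the numerical parameters.

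If type $0$ is selected, Alice sends a uniform word of the list of $y$. If type $d>0$ is selected, she takes the first covertext that fell in a block of the $d$-group of $y$, and sends the word of that block labeled $y$. Given which covertexts fell in which groups, this block is uniform among the $b_d$ blocks of the group that lie in $X$. Hence each of the $b$ words of $X$ labeled $y$ is sent with probability exactly $1/b$.

For fixed $j$, the system and $\F$ are determined by $n$, $t$, $M$ and the integers $b_d,c_d$, which take $O(n)$ bits. Lemma~\ref{cover} gives complexity at most $(1-H(\pi')+o(1))N$. As $1-H(\pi')$ can be made arbitrarily close to $C(\lambda)$, the proof is complete.
\end{proof}

We finish with the behavior of $C(\lambda)$ at both ends of its range. In particular, with a worst-case bound on the draws, no constant multiple of $2^t$ allows complexity $o(2^n)$.

\begin{proposition}
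For all $\lambda>0$ we have $C(\lambda)\ge\max\{1-\lambda,\ e^{-\lambda}/4\}$. Moreover, $1-C(\lambda)=\Theta(\lambda)$ as $\lambda\to0$, and $C(\lambda)\sim e^{-\lambda}/2$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
Let $\pi\ne0$ be admissible, and let $d$ be the least index with $\pi_d>0$. By (\ref{adm}), $\pi_d<\lambda d\pi_d$. Since $\psi_d(q)$ decreases in $d$, we get $H(\pi)\le\Phi(\pi,2^{-1/d})\le1/d<\lambda$. On the other hand, the admissible sequence whose only nonzero term is $\pi_d=1/2$, with $d=\lceil2/\lambda\rceil$, has $H=3h(1/3)/(4d)$. This proves that $C(\lambda)\ge1-\lambda$, and also the statement for $\lambda\to0$.

Put $s_j=\pi_1+\dots+\pi_j$. Taking $q=1/2$, we find for any admissible $\pi$
\begin{equation}\label{half}
1-H(\pi)\ge\tfrac12(1-s_j)\bigl(1-\psi_{j+1}(1/2)\bigr).
\end{equation}
Since $1-s_1\ge e^{-\lambda}$ and $\psi_2(1/2)<1/2$, it follows that $C(\lambda)\ge e^{-\lambda}/4$.

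If $1-s_1\ge2e^{-\lambda}$, then (\ref{half}) gives $1-H(\pi)\ge e^{-\lambda}/2$. Otherwise $\sum_{d\le j}d\pi_d\le1+2je^{-\lambda}$, and (\ref{adm}) gives $1-s_j\ge\exp(-\lambda-2j\lambda e^{-\lambda})$. Letting first $\lambda$ and then $j$ tend to infinity in (\ref{half}), we obtain $\liminf e^\lambda C(\lambda)\ge1/2$.

Conversely, fix $\eta>0$ and put $z=(1+\eta)e^{-\lambda}$. For large $\lambda$ the sequence $(1-z,0,0,\dots)$ is admissible, so $C(\lambda)\le R(z,0)=z/2+O(z^2)$.
\end{proof}

\section{Possible extensions}

Theorem~\ref{th1} allows any fixed distance from the source, whereas Theorem~\ref{th2} requires the distance to vanish. With a fixed positive distance, the edges leaving $X$ can no longer be removed at negligible cost in Lemma~\ref{struct}, and we do not know the exact coefficient. We also have no closed form for $C(\lambda)$.

All our statements concern one transmitted word, a source uniform on half of $A^n$, and an observer of unlimited power. The constructions minimize the length of the description and are not computationally efficient. It would be interesting to find the corresponding trade-offs when a message is spread over several words, or when Eve is computationally bounded, as in \cite{dirr}.

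\end{document}
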